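# The Exact Endpoint Bias of Posterior Dynamics with Diffusion Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior dynamics of Liu, Pang, Wang and Zheng follow the product of a smoothed prior and a continued likelihood, helped by a Langevin component of relative intensity $\zeta$. Their tracking theorem assumes regularity, a log-Sobolev inequality at every scale, and control of a transport defect. We prove a tracking bound for every prior with none of these assumptions. For every compactly supported prior we then compute the endpoint error as $\zeta\to\infty$. The output law is the posterior multiplied by $1+B/\log\zeta$, up to $o(1/\log\zeta)$ in total variation, and the limiting relative entropy is $(\|B\|^2/2+o(1))/\log^2\zeta$. The function $B$ is an explicit integral over the single-linkage tree of the support. It is nonzero for almost every observation as soon as the measurement carries information about a cluster of this tree. Reversing the sign of the likelihood continuation at fine scales lowers the relative entropy to $O(\zeta^{-2})$.

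## 1. Introduction

A linear imaging problem asks for an image $X\in\mathbb R^d$ from the data

$$y=AX+n,\qquad A\in\mathbb R^{m\times d},\qquad n\sim\mathcal N(0,\sigma^2\mathrm{Id}),\qquad\sigma>0 .$$

Given a prior $p_0$, its Bayesian solution is the posterior $p^y(dx)\propto e^{-|Ax-y|^2/2\sigma^2}p_0(dx)$. A diffusion model supplies the scores of the densities $\pi_\lambda=p_0*\mathcal N(0,q_\lambda\mathrm{Id})$, where $q_\lambda=e^{-2\lambda}$. It does not supply the scores of the smoothed posterior.

Liu, Pang, Wang and Zheng [1] therefore use the surrogate path

$$\bar\pi_\lambda\propto\pi_\lambda e^{-U_\lambda},\qquad U_\lambda(z)=\tfrac12(Az-y)^\top\Gamma_\lambda^{-1}(Az-y),\qquad \Gamma_\lambda=\sigma^2\mathrm{Id}+\eta(q_\lambda)AA^\top,$$

with a likelihood continuation $\eta\ge0$. They follow this path with the diffusion

$$dZ_\lambda=(q_\lambda+a_\lambda)\nabla\log\bar\pi_\lambda(Z_\lambda)\,d\lambda+\sqrt{2a_\lambda}\,dW_\lambda,\qquad\lambda\ge\lambda_0, \tag{1.1}$$

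and take $a_\lambda=\zeta q_\lambda$ in computations. Let $\mu_\lambda$ be the law of $Z_\lambda$ and put $H(\lambda)=\mathrm{KL}(\mu_\lambda\|\bar\pi_\lambda)$.

The main theorem of [1] is a Gronwall bound for $H$. It assumes that all densities are sufficiently regular, that $\bar\pi_\lambda$ has a log-Sobolev constant $\rho_\lambda>0$, and that the transport defect is controlled by relative entropy. Convergence to $p^y$ is deduced only when the cumulative contraction is infinite.

This leaves the multimodal case open. If the support of $p_0$ is compact and disconnected, then $\rho_\lambda$ is exponentially small in $1/q_\lambda$. The contraction $\int a_\lambda\rho_\lambda\,d\lambda$ is then finite for every $\zeta$, and the theorem does not identify what (1.1) samples. We answer this question. Our contributions are the following.

- **Tracking for arbitrary priors.** We prove an entropy identity and an explicit bound for every probability measure $p_0$ (Theorem 3.2). As $\zeta\to\infty$, the total-variation tracking error tends to zero uniformly in the horizon. For a prior in a ball of radius $R$, the bound on $\sqrt H$ has leading term of order $R^2/\log\zeta$, with no explicit dependence on $d$ (Corollary 3.3).
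- **The exact endpoint bias.** For every compactly supported prior we find the leading term of the output law and of the relative entropy, including the constant (Theorem 3.4). We characterize when this term vanishes, and we locate the growth rate of $a_\lambda$ needed for exact convergence (Proposition 3.5 and Corollary 3.6).
- **An exponential gain from the continuation.** Every smooth continuation $\eta\ge0$ produces the logarithmic term. The choice $\eta(q)=-q$ near $q=0$ gives $H=O(\zeta^{-2})$. Among continuations analytic at $0$, no other choice has a polynomial rate for all bounded priors (Proposition 3.7).

## 2. Related work and positioning

***Tracking a moving target.*** Guo, Tao and Chen [2] bound the error of annealed Langevin dynamics by the Wasserstein action of the path divided by the slowdown. The closest upper bound to ours is that of Nitanda, Bu, Lyu and Veeravalli [3]. They treat guided paths, allow $\rho_\lambda=0$, and absorb a correction field into the Fisher information, a step that we also use. They assume that the whole defect is generated by a field with exponential moments, and they bound its action by inverse Poincaré constants. Forward-KL and Rényi bounds under further assumptions on the path appear in [4, 5]. Lower bounds for geometric tempering appear in [6].

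***Annealed posterior sampling.*** Parulekar, Rout, Shanmugam and Shakkottai [7] anneal along the posteriors of noised priors. They prove a KL guarantee for an early-stopped target and a Fisher-divergence guarantee for the true posterior. They also point to moving mode weights as the obstruction at the endpoint. Williams, Syed, Tiede and Doucet [8] use an endpoint-consistent path, which yields the posterior under full equilibration. Worst-case posterior sampling is computationally hard [9]. The path with $\eta(q)=-q$ is the tilted transport of Bruna and Han [10] in the present coordinates, and that idea is theirs.

***Metastability.*** Critical schedules and hierarchies of wells are classical in simulated annealing [11, 12]. The picture in which occupation probabilities freeze and leave a logarithmic residual goes back at least to Huse and Fisher [13]. A recent study of annealed mode selection in a solvable model is [14]. Zimmermann [15] showed that a disconnected support forces an exponentially poor log-Sobolev constant after smoothing. Our proofs use the inequality of Chen, Chewi and Niles-Weed [16], a decomposition in the style of Madras and Randall [17], and a variant of the weighted Pinsker inequality of Bolley and Villani [18].

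***Position of this work.*** The tracking results above are conditional upper bounds. We treat (1.1) without conditions on the prior. For bounded priors we give, to our knowledge for the first time, matching upper and lower bounds at the endpoint. They show that a bound of order $1/\zeta$, the rate in [2, 3], cannot in general hold uniformly in the horizon when $\eta\ge0$.

## 3. Tracking and endpoint bias of the posterior dynamics

### 3.1. Setting and splitting of the defect

Throughout, $p_0$ is any Borel probability measure and $a_\lambda$ is smooth and positive. The continuation is smooth on $[0,q_0]$, where $q_0=q_{\lambda_0}$. It satisfies $\eta(0)=0$ and $\sigma^2\mathrm{Id}+\eta(q)AA^\top\succ0$, and it may be negative. The initial law is fixed and satisfies $H(\lambda_0)<\infty$, as every nondegenerate Gaussian does.

We write $\nu(f)=\int f\,d\nu$ and often drop the index $\lambda$. The generator of (1.1) is $\mathcal L$. A law $\nu$ satisfies LSI($\rho$) if $\rho\,\mathrm{Ent}_\nu(f^2)\le2\nu(|\nabla f|^2)$ for all smooth $f$. Every law satisfies LSI($0$). Set $g=-\nabla U$ and

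$$\kappa=\sup_\lambda\|A^\top\Gamma_\lambda^{-1}A\|,\qquad \ell=\sup_\lambda\log\frac1{\pi_\lambda(e^{-U_\lambda})},\qquad N=2+2\ell,\qquad J=\max_{[0,q_0]}|1+\eta'|.$$

These constants are finite for every prior, because $\pi_\lambda(e^{-U_\lambda})$ extends to a positive continuous function of $q\in[0,q_0]$. Dominated convergence also gives $\bar\pi_\lambda\Rightarrow p^y$.

We compare the sampler with a family of paths. Fix $\beta\ge1$, let $\nu_\lambda\propto\pi_\lambda e^{-\beta U_\lambda}$, and define

$$c=q+a-\beta(a-q),\qquad \delta=2q\beta\bigl(\beta+\eta'(q)\bigr),\qquad \psi=\tfrac12\bigl(|g|^2-\nu(|g|^2)\bigr).$$

The sampler does not depend on $\beta$. For $\beta=1$ we have $\nu=\bar\pi$, $c=2q$ and $\delta=2q(1+\eta')$.

**Proposition 3.1 (Splitting of the defect).** *We have $(\partial_\lambda-\mathcal L^*)\nu=r\nu$, where*

$$r=c\,\frac{\nabla\cdot(\nu g)}{\nu}-\delta\,\psi. \tag{3.1}$$

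The proof is in Appendix A. For $\beta=1$, the function $r$ is the transport defect of [1], and (3.1) regroups their formula for it. The first term moves mass along the affine field $g$, which the Langevin component can offset locally. The second term creates and removes mass. The prior score does not enter the estimate of either term.

### 3.2. Tracking for arbitrary priors

Let $h=\mu/\nu$, $H_\beta=\mathrm{KL}(\mu\|\nu)$ and $I=\mu(|\nabla\log h|^2)$, so that $H_1=H$.

**Theorem 3.2 (Unconditional entropy identity and tracking).** *For every prior, (1.1) has a unique global solution, $H_\beta$ is locally absolutely continuous, and for almost every $\lambda$*

$$H_\beta'=-aI+c\,\mu(g\cdot\nabla\log h)+\delta\,\mu(\psi). \tag{3.2}$$

*Let $\rho_\lambda\ge0$ be any locally integrable function such that $\nu_\lambda$ satisfies LSI($\rho_\lambda$), for instance $\rho\equiv0$. Put $k=a\rho-\kappa c^2/a-\kappa|\delta|$ and $K(s,\lambda)=\int_s^\lambda k$. Then*

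$$\sqrt{H_\beta(\lambda)}\le\Bigl(e^{-K(\lambda_0,\lambda)}H_\beta(\lambda_0)+\kappa\ell\int_{\lambda_0}^\lambda e^{-K(s,\lambda)}\frac{c_s^2}{a_s}\,ds\Bigr)^{1/2}+\frac{\kappa N}2\int_{\lambda_0}^\lambda e^{-K(s,\lambda)/2}|\delta_s|\,ds. \tag{3.3}$$

The proof is in Appendix B. From now on $\beta=1$ unless stated otherwise.

**Corollary 3.3 (Uniformity in the horizon).** *Suppose that $a_\lambda\ge\zeta q_\lambda$ with $\zeta>1$. Then $H_\infty=\lim_{\lambda\to\infty}H(\lambda)$ exists and is finite. The family $(\mu_\lambda)$ is tight, and it converges weakly if $\int^\infty a_\lambda\,d\lambda<\infty$.*

*(i) For every prior and every $\lambda_1>\lambda_0$, we have $\sup_{\lambda\ge\lambda_1}\|\mu_\lambda-\bar\pi_\lambda\|_{\rm TV}\to0$ as $\zeta\to\infty$.*

*(ii) Let $p_0$ be supported in a ball of radius $R>0$, and put $q_*=16R^2/\log\zeta$. Suppose that $q_*\le q_0/2$, $\kappa(2+J)q_*\le1$ and $\sqrt\zeta\ge24\kappa(2+J)q_0$. Then, whenever $q_\lambda\le q_*$,*

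$$\sqrt{H(\lambda)}\le2^{1-\sqrt\zeta/48}\sqrt{H(\lambda_0)}+\frac{6\sqrt{\kappa\ell q_0}+48\kappa NJq_0}{\sqrt\zeta}+\kappa N\int_{q_\lambda}^{q_*}|1+\eta'(q)|\,dq. \tag{3.4}$$

The proof is in Appendix C. The last term of (3.4) is at most $16\kappa NJR^2/\log\zeta$. We show next that this logarithmic rate is the true one.

### 3.3. The exact endpoint bias

***The cluster tree.*** Let $S=\operatorname{supp}p_0$ be compact. For $b>0$, call two points of $S$ equivalent if a finite chain in $S$ joins them with steps of length at most $\sqrt{8b}$. The classes are relatively open, so they form a finite partition $\mathcal P_b$ of $S$ into compact sets of positive mass. These partitions become coarser as $b$ grows, and they form the single-linkage tree of $S$. Put

$$b_*=\inf\{b>0:\mathcal P_b=\{S\}\}.$$

On $S$ define

$$\Psi(x)=\frac{|A^\top(Ax-y)|^2-\int|A^\top(Ax'-y)|^2\,p^y(dx')}{2\sigma^4},\qquad \Psi_b=\mathbb E_{p^y}[\Psi\mid\mathcal P_b].$$

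Thus $\Psi_b$ is the posterior average of $\Psi$ on each cluster, and $\Psi_b=0$ for $b>b_*$.

**Theorem 3.4 (Exact endpoint bias).** *Let $p_0$ have compact support. Suppose that $1+\eta'(q)=\gamma q^{j-1}+O(q^j)$ with an integer $j\ge1$ and $\gamma\ne0$. Let $a_\lambda=\zeta q_\lambda\,\omega(q_\lambda)$, where $\omega\ge1$ is a fixed smooth function on $(0,q_0]$ with $q\log\omega(q)\to\vartheta\in[0,\infty)$ as $q\to0$. Define*

$$\boxed{\,B=\gamma\int_0^\infty b^{\,j-1}\,\Psi_{b+\vartheta}\,db.\,} \tag{3.5}$$

*For each $\zeta$, let $\mu_\infty$ be any weak limit point of $\mu_\lambda$ as $\lambda\to\infty$. Then, as $\zeta\to\infty$,*

$$\Bigl\|\mu_\infty-\Bigl(1+\frac B{(\log\zeta)^j}\Bigr)p^y\Bigr\|_{\rm TV}=o\bigl((\log\zeta)^{-j}\bigr), \tag{3.6}$$

$$\lim(\log\zeta)^{2j}H_\infty=\lim(\log\zeta)^{2j}\,\mathrm{KL}(\mu_\infty\|p^y)=\tfrac12\,p^y(B^2). \tag{3.7}$$

The proof is in Appendices D and E. The prior may be singular, and its support may have uncountably many components.

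The schedule used in [1] has $\omega\equiv1$ and $\vartheta=0$. Every continuation $\eta\ge0$ has $j=1$ and $\gamma=1+\eta'(0)\ge1$. The nominal choice $\eta=q$ of [1] gives $\gamma=2$, and the practical choice $\eta=q^2/(q+\tau_c^2)$ gives $\gamma=1$. Increasing $a_\lambda$ at fine scales by any power of $1/q_\lambda$ leaves $B$ unchanged.

Formula (3.5) has a simple interpretation. At scale $q$, the second term of (3.1) asks for a reweighting of size $(1+\eta')\Psi\,dq$. At $q=b/\log\zeta$ the sampler equilibrates inside each cluster of $\mathcal P_{b+\vartheta}$, but it no longer moves between clusters. The cluster averages of the reweighting are therefore never corrected.

***When the bias is present.*** Call the measurement *informative above level $\vartheta$* if, for some $b>\vartheta$ and $V\in\mathcal P_b$, the event $\{X\in V\}$ is not independent of $AX+n$. Equivalently, the laws of $AX$ given $X\in V$ and given $X\notin V$ differ. This holds, for example, if $A$ is injective and $b_*>\vartheta$.

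**Proposition 3.5 (Nonvanishing).** *If the measurement is informative above level $\vartheta$, then $p^y(B^2)>0$ for Lebesgue-almost every $y$. Otherwise $B=0$ for every $y$.*

In the informative case with $\eta\ge0$, lowering the total-variation error to $\varepsilon$ by raising $\zeta$ therefore takes $\zeta=\exp(\Theta(1/\varepsilon))$. We also obtain a sharp growth rate in place of the sufficient condition for convergence in [1].

**Corollary 3.6 (Threshold for exact convergence).** *In the setting of Theorem 3.4, if $\vartheta>b_*$, then $H_\infty=0$ for every $\zeta>1$. If $\vartheta<b_*$ and the measurement is informative above level $\vartheta$, then for almost every $y$ and all large $\zeta$ no limit point of $\mu_\lambda$ equals $p^y$.*

Both statements are proved in Appendix F.

### 3.4. Reversed likelihood continuation

Theorem 3.4 ties the bias to the order of vanishing of $1+\eta'$. This suggests shrinking the likelihood covariance at fine scales.

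**Proposition 3.7 (Polynomial rate).** *Let $p_0$ have compact support and let $a_\lambda=\zeta q_\lambda$. If $\eta(q)=-q$ on $[0,q_1]$ for some $q_1\in(0,q_0)$, then*

$$\sup_{\lambda:\,q_\lambda\le q_1}H(\lambda)=O(\zeta^{-2}).$$

*Conversely, suppose that $\eta$ is analytic at $0$, that it is not identically $-q$ near $0$, and that the measurement is informative above level $0$. Then for almost every $y$, $H_\infty$ decays only like a power of $1/\log\zeta$.*

The proof is in Appendix F. Positivity of $\Gamma_\lambda$ requires $q_1\|A\|^2<\sigma^2$, and the implied constant grows exponentially in $R^2/q_1$. The result is thus compatible with the hardness theorem of [9].

## 4. A two-point example

Take $d=m=1$, $A=1$, $a_\lambda=\zeta q_\lambda$ and $\eta\ge0$. Let $p_0$ be uniform on $\{-R,R\}$. The posterior mass of $R$ is $w=(1+e^{-2Ry/\sigma^2})^{-1}$. The two points merge at $b_*=R^2/2$, so $B=\gamma R^2\Psi/2$, and (3.6) gives

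$$\mu_\infty(\{R\})=w-\frac{\gamma\,w(1-w)\,R^3y}{\sigma^4\log\zeta}+o\Bigl(\frac1{\log\zeta}\Bigr).$$

For large $\zeta$ the sampler underweights the mode that the data favor. The nominal continuation doubles this error relative to $\eta=0$. The reversed continuation reduces it to $O(1/\zeta)$.

## 5. Conclusion

The dynamics (1.1) track their surrogate path for every prior as the Langevin intensity grows. For bounded priors, the endpoint error is given to leading order by the cluster tree of the support. When the measurement distinguishes the clusters and $\eta\ge0$, this error decays only logarithmically in $\zeta$. Reversing the continuation at fine scales makes the decay polynomial.

All results concern continuous time and exact scores. The remainder in Theorem 3.4 is not claimed to be uniform in the prior. For the small values of $\zeta$ used in the main experiments of [1], only the bound of Theorem 3.2 applies.

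## Appendix A. Well-posedness and the defect

Let $Q_z$ be the law of $X$ given $X+\sqrt q\,\xi=z$, where $\xi$ is standard Gaussian. Then $\nabla\log\pi(z)=q^{-1}\int(x-z)\,Q_z(dx)$. Choose $M$ with $p_0(|x|\le M)\ge\frac12$. Since $\mathrm{KL}(Q_z\|p_0)\ge0$,

$$\int|x-z|^2Q_z(dx)\le-2q\log\int e^{-|x-z|^2/2q}p_0(dx)\le(|z|+M)^2+2q\log2 .$$

The drift of (1.1) is therefore smooth and of linear growth, locally uniformly in $\lambda$. So (1.1) has a unique global solution.

We use three standard facts about such nondegenerate diffusions.

- For $\lambda>\lambda_0$, the law $\mu_\lambda$ has a smooth positive density solving $(\partial_\lambda-\mathcal L^*)\mu=0$.
- Since $\mu_{\lambda_0}$ has a density, $\mu_\lambda\to\mu_{\lambda_0}$ in $L^1$ as $\lambda\downarrow\lambda_0$.
- For $f\in C_b$, the function $u_\lambda(z)=\mathbb E[f(Z_\Lambda)\mid Z_\lambda=z]$ is continuous for $\lambda\le\Lambda$ and smooth for $\lambda<\Lambda$, and it solves $(\partial_\lambda+\mathcal L)u=0$.

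**Proof of Proposition 3.1.** Let $\tilde\nu=\pi e^{-\beta U}$. We have $\partial_\lambda\pi=-q\Delta\pi$ and $\partial_\lambda U=q\eta'|g|^2$. Moreover,

$$-\mathcal L^*\tilde\nu=\nabla\cdot\bigl(qe^{-\beta U}\nabla\pi+(q+a-\beta a)\tilde\nu g\bigr).$$

Hence

$$(\partial_\lambda-\mathcal L^*)\tilde\nu=q\beta\bigl(\nabla\log\pi\cdot g-\eta'|g|^2\bigr)\tilde\nu+(q+a-\beta a)\nabla\cdot(\tilde\nu g).$$

Now $\nabla\cdot(\tilde\nu g)=(\nabla\log\pi\cdot g+\beta|g|^2+\nabla\cdot g)\tilde\nu$, and $\nabla\cdot g$ does not depend on $z$. Eliminating $\nabla\log\pi\cdot g$ and normalizing gives (3.1) up to an additive function of $\lambda$.

The derivatives of $\pi$ are integrable, and $e^{-\beta U}$ times any polynomial in $Az-y$ is bounded. So all terms above are integrable, locally uniformly in $\lambda$, and the divergences integrate to zero. Integrating in $z$ shows that the additive function vanishes. ∎

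***Integration formulas.*** Take smooth cutoffs $\varphi_n(z)=\varphi(z/n)$ increasing to $1$, with $\varphi$ compactly supported and equal to $1$ near $0$. By linear growth, $\mathcal L\varphi_n$ and $\nu^{-1}\nabla\cdot(\nu\nabla\varphi_n)$ are uniformly bounded on compact time intervals, and they tend to $0$ pointwise. Testing against $\varphi_n$ gives the following three formulas.

First, let $F$ be smooth with $\sup_{[s,s']}\|F_\lambda\|_{L^1}<\infty$. If $(\partial_\lambda-\mathcal L^*)F$ is an integrable function plus a function of constant sign, then

$$\int F_{s'}-\int F_s=\int_s^{s'}\!\!\int(\partial_\lambda-\mathcal L^*)F\,dz\,d\lambda. \tag{A.1}$$

Second, let $v$ be smooth and bounded. If $(\partial_\lambda+\mathcal L)v$ is nonnegative or $\nu_\lambda\,d\lambda$-integrable, then

$$\nu_{s'}(v_{s'})-\nu_s(v_s)=\int_s^{s'}\nu\bigl((\partial_\lambda+\mathcal L)v+rv\bigr)d\lambda. \tag{A.2}$$

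Here we use $(\partial_\lambda-\mathcal L^*)(\nu v)=\nu(\partial_\lambda+\mathcal L+r)v-2a\nabla\cdot(\nu\nabla v)$ and move both derivatives in the last term onto $\varphi_n$.

Third, if $v$ is smooth and bounded and $g\cdot\nabla v\in L^1(\nu)$, then

$$\nu(rv)=-c\,\nu(g\cdot\nabla v)-\delta\,\nu(\psi v). \tag{A.3}$$

## Appendix B. Entropy identity and tracking bound

**Proof of Theorem 3.2.** *Moment estimates.* We have $\frac12|g|^2\le\kappa U$. The function $\beta\mapsto\log\pi(e^{-\beta U})$ is convex and vanishes at $0$, so

$$\nu(e^U)=\frac{\pi(e^{-(\beta-1)U})}{\pi(e^{-\beta U})}\le\frac1{\pi(e^{-U})}\le e^\ell. \tag{B.1}$$

In particular, $g$ and $\psi$ are bounded in $L^2(\nu)$ uniformly in $\lambda$. We claim that

$$\mu(U)\le H_\beta+\ell,\qquad \nu(U|h-1|)\le H_\beta+N\sqrt{H_\beta}. \tag{B.2}$$

The first bound is the entropy variational inequality. Its case $\beta=1$ gives

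$$H_\beta(\lambda_0)\le H(\lambda_0)+(\beta-1)\bigl(H(\lambda_0)+\ell\bigr)<\infty .$$

For the second bound put $Y=(U-\ell)_+$, so that $\nu(e^Y-1-Y)\le1$. Apply Young's inequality $v(h-1)\le(h\log h-h+1)+(e^v-1-v)$ with $v=\theta Y\operatorname{sign}(h-1)$ and $0<\theta\le1$. Since $e^v-1-v\le\theta^2(e^Y-1-Y)$, we get $\nu(Y|h-1|)\le H_\beta/\theta+\theta$. Optimizing in $\theta$ bounds this by $H_\beta+2\sqrt{H_\beta}$. Pinsker's inequality and $U\le\ell+Y$ finish the proof of (B.2).

*The identity.* For $M\ge2$ put $x_M=x/(1+x/M)$ and $\Phi_M(x)=x\log x_M$. Then

$$x\Phi_M'-\Phi_M=x_M,\qquad \Phi_M''=\frac1{x(1+x/M)^2},\qquad -1\le\Phi_M(x)\le x\log M .$$

Let $H^M=\nu(\Phi_M(h))$ and $I^M=\nu(\Phi_M''(h)|\nabla h|^2)$. These increase to $H_\beta$ and $I$ as $M\to\infty$. The chain rule gives

$$(\partial_\lambda-\mathcal L^*)\bigl(\nu\Phi_M(h)\bigr)=-a\Phi_M''(h)|\nabla h|^2\nu-h_Mr\nu .$$

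The last term is integrable, so (A.1) applies and shows that $I^M$ is locally integrable. Since $|\nabla h_M|^2\le h_M\Phi_M''(h)|\nabla h|^2$, we may also use (A.3). We obtain

$$H^M(s')-H^M(s)=\int_s^{s'}\bigl[-aI^M+c\,\nu(g\cdot\nabla h_M)+\delta\,\nu(\psi h_M)\bigr]d\lambda. \tag{B.3}$$

This extends to $s=\lambda_0$, by the $L^1$-continuity of $\mu$ and $\nu$ and the bound $|\nu\Phi_M(h)|\le\nu+\mu\log M$.

Next, $Uh_M\le e^U+h_M\log h_M\le e^U+\Phi_M(h)+1$. By Cauchy–Schwarz, the integrand of (B.3) is therefore at most $-\frac a2I^M+C(2+H^M)$ on a compact time interval, with $C$ independent of $M$. Gronwall's lemma bounds $H^M$ and $\int I^M$ uniformly in $M$.

So $H_\beta$ is locally bounded and $I$ is locally integrable. By (B.2), $|g||\nabla h|$ and $|\psi|h$ are then $\nu_\lambda\,d\lambda$-integrable on compact time intervals. Monotone and dominated convergence in (B.3) give (3.2).

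*The bound.* By (B.2),

$$|c\,\mu(g\cdot\nabla\log h)|\le\frac a2I+\frac{\kappa c^2}a(H_\beta+\ell),\qquad |\mu(\psi)|\le\kappa\bigl(H_\beta+N\sqrt{H_\beta}\bigr).$$

Hence

$$H_\beta'\le-\frac a2I+\kappa\Bigl(\frac{c^2}a+|\delta|\Bigr)H_\beta+\kappa\ell\frac{c^2}a+\kappa N|\delta|\sqrt{H_\beta}. \tag{B.4}$$

Use $I\ge2\rho H_\beta$ and set $G=e^{K(\lambda_0,\cdot)}H_\beta$. Then $G'\le\alpha_1+\alpha_2\sqrt G$, where $\alpha_1=e^{K(\lambda_0,\cdot)}\kappa\ell c^2/a$ and $\alpha_2=e^{K(\lambda_0,\cdot)/2}\kappa N|\delta|$. For $s\le\lambda$ and $\epsilon>0$,

$$G(s)\le\bar G(s):=\epsilon+G(\lambda_0)+\int_{\lambda_0}^\lambda\alpha_1+\int_{\lambda_0}^s\alpha_2\sqrt G ,$$

and $(\sqrt{\bar G})'\le\alpha_2/2$. Integrating and letting $\epsilon\to0$ gives (3.3). ∎

## Appendix C. Uniformity in the horizon

In Appendices C–E we have $\beta=1$ and $a\ge\zeta q\ge q$. Thus $c^2/a\le4q/\zeta$ and $|\delta|\le2Jq$. We use $2q\,d\lambda=-dq$ repeatedly. Constants $C$ do not depend on $\zeta$, on the horizon $\Lambda$, or on the test function $f$.

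***Forward estimates.*** Apply (3.3) from a time $s$ with $\rho=0$. Writing $D=\int_{q_\lambda}^{q_s}|1+\eta'|\,dq$, we get

$$\sqrt{H(\lambda)}\le e^{\kappa(q_s/\zeta+D/2)}\Bigl(\sqrt{H(s)}+\sqrt{2\kappa\ell q_s/\zeta}+\tfrac12\kappa ND\Bigr). \tag{C.1}$$

So $H$ is bounded, and (B.4) gives $H'\le-\frac a2I+Cq$. Therefore $H_\infty$ exists and

$$\sup_\lambda H(\lambda)+\int_{\lambda_0}^\infty aI\,d\lambda\le C. \tag{C.2}$$

***Backward estimates.*** Let $f$ be continuous with $|f|\le1$, let $u$ be as in Appendix A, and put $\mathcal E=\bar\pi(|\nabla u|^2)$. Since $(\partial_\lambda+\mathcal L)u^2=2a|\nabla u|^2$, formula (A.2) shows that $\int^\Lambda a\mathcal E<\infty$. Then (A.3) gives $|\bar\pi(ru^2)|\le a\mathcal E+Cq$. Inserting this in (A.2) yields

$$\int_{\lambda_0}^\Lambda a\,\mathcal E\,d\lambda\le C. \tag{C.3}$$

In particular, $\int q\sqrt{\mathcal E}\,d\lambda\le C\zeta^{-1/2}$. The quantity $\mu_\lambda(u_\lambda)$ is constant in $\lambda$. So (A.2) and (A.3) with $v=u$ give

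$$(\mu_\Lambda-\bar\pi_\Lambda)(f)=(\mu_s-\bar\pi_s)(u_s)+\int_s^\Lambda2q(1+\eta')\,\bar\pi(\psi u)\,d\lambda+O(\zeta^{-1/2}). \tag{C.4}$$

***A log-Sobolev bound.*** Corollary 1 of [16] states that a probability measure supported in a ball of radius $R$, convolved with $\mathcal N(0,\tau\mathrm{Id})$, satisfies LSI($\rho$) with $\rho^{-1}=6(4R^2+\tau)e^{4R^2/\tau}$.

Let $p_0$ be supported in such a ball. For every $\beta\ge1$, completing the square shows that $\nu_\lambda$ is a mixture over $x\in S$ of the Gaussians

$$\mathcal N\bigl(\Sigma(x/q+\beta A^\top\Gamma^{-1}y),\,\Sigma\bigr),\qquad \Sigma=(q^{-1}\mathrm{Id}+\beta A^\top\Gamma^{-1}A)^{-1}\preceq q\,\mathrm{Id}.$$

The map $\Sigma^{-1/2}$ turns these into unit Gaussians with centers in a ball of radius $R/\sqrt q$. Its inverse is $\sqrt q$-Lipschitz. Hence $\nu_\lambda$ satisfies LSI($\rho_\lambda$) with

$$\rho_\lambda^{-1}=6q\,e^{8R^2/q}. \tag{C.5}$$

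**Proof of Corollary 3.3.** Tightness follows from (C.2) and the tightness of $(\bar\pi_\lambda)$. For $f\in C_c^\infty$,

$$\frac d{d\lambda}\mu(f)=-q\,\mu(\Delta f)-(q+a)\,\mu(\nabla f\cdot\nabla\log h).$$

If $\int a<\infty$, the right side is integrable by (C.2) and Cauchy–Schwarz. So $\mu_\lambda$ converges weakly.

(i) Given $\epsilon>0$ and $\lambda_2<\infty$, choose a ball that has $\bar\pi_\lambda$-mass at least $1-\epsilon$ for all $\lambda\le\lambda_2$. On this ball these densities are bounded above and below. The Poincaré inequality of the ball then gives $\mathrm{Var}_{\bar\pi}(u)\le C_{\epsilon,\lambda_2}\mathcal E+4\epsilon$ for $\lambda\le\lambda_2$.

Use (C.3), and let first $\zeta\to\infty$, then $\epsilon\to0$ and $\lambda_2\to\infty$. This shows that

$$\int_{\lambda_0}^\Lambda q\,\mathrm{Var}_{\bar\pi}(u)^{1/2}\,d\lambda\to0\qquad\text{uniformly in $f$ and $\Lambda\ge\lambda_1$.}$$

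Since $\psi$ is centered, the integral in (C.4) tends to $0$. We can also choose $s\in(\lambda_0,\lambda_1)$, depending on $\zeta,f,\Lambda$, so that $\mathrm{Var}_{\bar\pi_s}(u_s)\to0$ uniformly. Splitting on the event $\{h>M\}$ gives

$$|(\mu_s-\bar\pi_s)(u_s)|\le M\,\mathrm{Var}_{\bar\pi_s}(u_s)^{1/2}+\frac{2(H(s)+1)}{\log M}.$$

Let $\zeta\to\infty$ and then $M\to\infty$. All bounds are uniform in $f$ and $\Lambda$, which proves (i).

(ii) Let $\lambda_*$ be the time at which $q=q_*$. For $q\ge q_*$, (C.5) gives $a\rho\ge\sqrt\zeta/6$. Also $\kappa(c^2/a+|\delta|)\le2\kappa(2+J)q_0\le\sqrt\zeta/12$. Thus $k\ge\sqrt\zeta/12$ on $[\lambda_0,\lambda_*]$, an interval of length at least $\frac12\log2$. By (3.3),

$$\sqrt{H(\lambda_*)}\le2^{-\sqrt\zeta/48}\sqrt{H(\lambda_0)}+\frac{\sqrt{2\kappa\ell q_0}+24\kappa NJq_0}{\sqrt\zeta}.$$

Now apply (C.1) with $s=\lambda_*$. Its prefactor is at most $e^{1/2}<2$, and (3.4) follows. ∎

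## Appendix D. Mixing within clusters and separation between clusters

Let $S$ lie in a ball of radius $R>0$. For a Borel set $V$ of positive prior mass, let $\bar\pi^V$ be the surrogate path of the prior $p_0(\cdot\mid V)$. A finite partition of $S$ into such sets gives

$$\bar\pi=\sum_Vw_V\bar\pi^V,\qquad \chi_V(z):=\frac{w_V\bar\pi^V(z)}{\bar\pi(z)}=Q_z(V).$$

The weights $w_V$ depend on $\lambda$. They tend to $p^y(V)>0$ and are bounded below.

**Lemma D.1.** *Let $V\in\mathcal P_b$ and $\epsilon>0$. For all sufficiently small $q$:*

*(a) $\bar\pi^V$ satisfies LSI($e^{-(b+\epsilon)/q}$);*

*(b) $\bar\pi(\chi_V(1-\chi_V))+\bar\pi(|\nabla\chi_V|^2)\le e^{-(b-\epsilon)/q}$.*

**Proof.** (a) Fix $\tau>0$. Take a maximal $\tau$-separated set $\{x_i\}\subset V$, and let $V_i$ be its Voronoi cells in $V$. These finitely many cells have positive mass, and $V_i\subset\bar B(x_i,\tau)$. Write $\bar\pi^V=\sum_iw_i\bar\pi^i$ for the corresponding decomposition. Join $i$ and $i'$ when $|x_i-x_{i'}|\le\sqrt{8b}+2\tau$. This graph is connected. Constants in this proof may depend on $\tau$ but not on $q$.

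It suffices to consider smooth bounded $f\ge0$. Put $F_i=\bar\pi^i(f^2)^{1/2}$. Then

$$\bar\pi^i\bigl((f-F_i)^2\bigr)=2F_i\bigl(F_i-\bar\pi^i(f)\bigr)\le2\,\mathrm{Var}_{\bar\pi^i}(f).$$

By (C.5) and the Poincaré inequality that it implies,

$$\mathrm{Ent}_{\bar\pi^i}(f^2)+\bar\pi^i\bigl((f-F_i)^2\bigr)\le Ce^{8\tau^2/q}\,\bar\pi^V(|\nabla f|^2).$$

Suppose that $i$ and $i'$ are joined. Every point of the ball of radius $\tau$ about $(x_i+x_{i'})/2$ is within $\sqrt{2b}+3\tau$ of every point of $V_i\cup V_{i'}$. Since $e^{-U}$ is bounded below on this ball,

$$\int\min(\bar\pi^i,\bar\pi^{i'})\ge C^{-1}e^{-(\sqrt{2b}+3\tau)^2/2q}.$$

Integrate $(F_i-F_{i'})^2\le2(f-F_i)^2+2(f-F_{i'})^2$ against this minimum, and sum along paths in the graph. This gives

$$\max_{i,i'}(F_i-F_{i'})^2\le C\exp\Bigl(\frac{8\tau^2+\frac12(\sqrt{2b}+3\tau)^2}q\Bigr)\bar\pi^V(|\nabla f|^2).$$

Finally, $\mathrm{Ent}_{\bar\pi^V}(f^2)=\sum_iw_i\mathrm{Ent}_{\bar\pi^i}(f^2)+\mathrm{Ent}_w(F^2)$, and

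$$\mathrm{Ent}_w(F^2)\le\frac{\mathrm{Var}_w(F^2)}{\sum_iw_iF_i^2}\le\frac4{\min_iw_i}\max_{i,i'}(F_i-F_{i'})^2 .$$

Taking $\tau$ small proves (a).

(b) We may assume that $V\ne S$. We have $\nabla\chi_V=q^{-1}\mathrm{Cov}_{Q_z}(X,1_V)$, so $|\nabla\chi_V|\le2Rq^{-1}\chi_V(1-\chi_V)$. Also $\bar\pi\le e^\ell\pi$.

The number $\pi(\min(\chi_V,1-\chi_V))$ is the least error probability for deciding whether $X\in V$ from $X+\sqrt q\,\xi$. The sets $V$ and $S\setminus V$ are more than $\sqrt{8b}$ apart. So the rule that picks the nearer set errs with probability at most $\mathbb P(\sqrt q\,|\xi|\ge\sqrt{2b})=e^{-(b+o(1))/q}$. This proves (b). ∎

## Appendix E. Proof of the exact endpoint bias

**Proof of Theorem 3.4.** Put $t=\log\zeta$ and use the rescaled variable $b=tq$. The time $\lambda_*$ of Appendix C corresponds to $b=16R^2$. Every $o(1)$ below refers to $\zeta\to\infty$. It is uniform over $\Lambda\ge\lambda_*$ and over continuous $f$ with $|f|\le1$.

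*Step 1: regular intervals.* Call $T=[b_-,b_+]$, with $0<b_-<b_+\le16R^2$, *regular* if $\mathcal P_{b+\vartheta}$ equals one partition $\mathcal P$ for all $b$ in a neighborhood of $T$. The partitions are finite and nested, so they change only finitely often on any interval bounded away from $0$. Hence finitely many regular intervals cover $(0,16R^2]$ up to a set of arbitrarily small measure.

Fix a regular interval $T$ and $V\in\mathcal P$. Choose $\epsilon\in(0,b_-/4)$ such that the partition is constant on $[b_--4\epsilon,b_++4\epsilon]$. For small $q$,

$$\zeta e^{(\vartheta-\epsilon)/q}\le a\le\zeta q\,e^{(\vartheta+\epsilon)/q}.$$

Apply Lemma D.1(a) at level $b_-+\vartheta-4\epsilon$. It gives a log-Sobolev constant $\rho^V$ of $\bar\pi^V$ such that, for large $\zeta$,

$$a\rho^V\ge\zeta e^{-(b_--2\epsilon)/q}\ge\zeta^{2\epsilon/b_-}\qquad\text{when }tq\in T. \tag{E.1}$$

Apply Lemma D.1(b) at level $b_++\vartheta+4\epsilon$. For large $\zeta$ it gives

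$$a\,\bar\pi(|\nabla\chi_V|^2)\le\zeta q\,e^{-(b_++2\epsilon)/q}\le q\,\zeta^{-2\epsilon/b_+}\qquad\text{when }tq\le b_+. \tag{E.2}$$

*Step 2: cluster averages are conserved.* The dynamics built from the prior $p_0(\cdot\mid V)$ have generator $\mathcal L+(q+a)\nabla\log\chi_V\cdot\nabla$. Let $r^V$ be their defect. Apply (A.2) for this prior to the function $u$, which solves the backward equation of the full prior. For $s\le\Lambda$ we get

$$\bar\pi_\Lambda^V(f)-\bar\pi_s^V(u_s)=\int_s^\Lambda\Bigl[\frac{q+a}{w_V}\,\bar\pi(\nabla\chi_V\cdot\nabla u)+\bar\pi^V(r^Vu)\Bigr]d\lambda .$$

The integrability required in (A.2) follows from (C.3).

Suppose that $tq_s\le b_+$. Since $q+a\le2a$, the integral of the first term is $o(1)$ by Cauchy–Schwarz, (C.3) and (E.2). By (A.3) and $\bar\pi^V\le C\bar\pi$, the second term is at most $Cq(1+\sqrt{\mathcal E})$ in absolute value. Its integral is $O(1/t+\zeta^{-1/2})$. Thus

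$$\bar\pi_s^V(u_s)=\bar\pi_\Lambda^V(f)+o(1)\qquad\text{uniformly over $s\le\Lambda$ with $tq_s\le b_+$.} \tag{E.3}$$

*Step 3: equilibrium within clusters.* Decompose

$$\bar\pi(\psi u)=\sum_{V\in\mathcal P}w_V\,\bar\pi^V(\psi)\,\bar\pi^V(u)+\sum_{V\in\mathcal P}w_V\,\mathrm{Cov}_{\bar\pi^V}(\psi,u).$$

For $tq\in T$, the Poincaré inequality and (E.1) bound the second sum by $C(\zeta^{-2\epsilon/b_-}a\mathcal E)^{1/2}$. The window $\{\lambda:tq_\lambda\in T\}$ has the fixed length $\frac12\log(b_+/b_-)$, and $|db|=2b\,d\lambda$. By (C.3), the second sum therefore tends to $0$ in $L^1(db)$.

In the first sum, $w_V\bar\pi^V(\psi)\to p^y(\Psi1_V)$ as $q\to0$, by dominated convergence. Define

$$G_\Lambda(b)=\sum_{V\in\mathcal P_{b+\vartheta}}p^y(\Psi1_V)\,\bar\pi_\Lambda^V(f).$$

With (E.3), we conclude that $\bar\pi(\psi u)|_{q=b/t}-G_\Lambda(b)$ tends to $0$ in $L^1(T\cap[tq_\Lambda,\infty))$.

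*Step 4: the expansion.* Use (C.4) with $s=\lambda_*$. Its first term is $O(\zeta^{-1/2})$ by (3.4) and Pinsker's inequality. After the substitution $q=b/t$, its integral equals

$$t^{-j}\int_{tq_\Lambda}^{16R^2}\bigl(\gamma b^{j-1}+O(1/t)\bigr)\,\bar\pi(\psi u)\,db .$$

Both $\bar\pi(\psi u)$ and $G_\Lambda$ are uniformly bounded, and $G_\Lambda(b)=0$ for $b\ge R^2/2$. Step 3 and the covering in Step 1 therefore give

$$t^j(\mu_\Lambda-\bar\pi_\Lambda)(f)=\gamma\int_{tq_\Lambda}^\infty b^{j-1}G_\Lambda(b)\,db+o(1). \tag{E.4}$$

Fix $\zeta$ and $f$, and let $\Lambda\to\infty$ along a sequence on which $\mu_\Lambda\Rightarrow\mu_\infty$. Since $\bar\pi_\Lambda^V\Rightarrow p^y(\cdot\mid V)$, we have $G_\Lambda(b)\to p^y(\Psi_{b+\vartheta}f)$ for every $b>0$. By dominated convergence,

$$t^j(\mu_\infty-p^y)(f)=p^y(Bf)+o(1).$$

The error is uniform in $f$, which proves (3.6).

*Step 5: lower bound for the entropy.* Extend $B$ by zero outside $S$. It is bounded and $p^y(B)=0$. Lower semicontinuity of relative entropy, the variational inequality and (3.6) give

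$$H_\infty\ge\mathrm{KL}(\mu_\infty\|p^y)\ge t^{-j}\mu_\infty(B)-\log p^y\bigl(e^{t^{-j}B}\bigr)=t^{-2j}\bigl(\tfrac12p^y(B^2)+o(1)\bigr).$$

*Step 6: upper bound for the entropy.* Fix a regular interval $T$ with partition $\mathcal P$. By (C.2), there is a time $s=s(\zeta)$ with $tq_s\in T$ and $a_sI(s)\le C_T$. At this time put $M_V=\mu_s(\chi_V)=w_V\bar\pi^V(h)$. Then

$$H(s)=\sum_{V\in\mathcal P}w_V\,\mathrm{Ent}_{\bar\pi^V}(h)+\sum_{V\in\mathcal P}M_V\log\frac{M_V}{w_V}.$$

By (E.1), the first sum is at most $C_T\zeta^{-2\epsilon/b_-}$.

For the second sum, apply (E.4) with $\Lambda=s$ and $f=\chi_V$, and note that $\bar\pi_s(\chi_V)=w_V$. For $b\ge tq_s$, every $V'\in\mathcal P_{b+\vartheta}$ is a union of classes of $\mathcal P$. Since $\bar\pi_s(\chi_V(1-\chi_V))\to0$ by Lemma D.1(b), we have $\bar\pi_s^{V'}(\chi_V)\to p^y(V\mid V')$. Hence

$$\frac{M_V}{w_V}=1+t^{-j}\bigl(\tilde B|_V+o(1)\bigr),\qquad \tilde B=\gamma\int_{tq_s}^\infty b^{j-1}\Psi_{b+\vartheta}\,db .$$

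Here $\tilde B$ is constant on each $V$, and $\|\tilde B-B\|_\infty\le Cb_+^j$ with $C$ independent of $T$. Since $\sum M_V=\sum w_V=1$, a Taylor expansion gives

$$t^{2j}H(s)=\tfrac12p^y(\tilde B^2)+o(1).$$

Now apply (C.1) from time $s$, where $D\le C(b_+/t)^j$. This yields

$$\limsup_{\zeta\to\infty}t^j\sqrt{H_\infty}\le\sqrt{\tfrac12p^y(B^2)}+Cb_+^j,$$

again with $C$ independent of $T$. Regular intervals exist with $b_+$ arbitrarily small. Together with Step 5, this proves (3.7). ∎

## Appendix F. Nonvanishing, threshold and reversed continuation

**Proof of Proposition 3.5.** We have

$$p^y(B\Psi)=\gamma\int_0^\infty b^{j-1}\,p^y(\Psi_{b+\vartheta}^2)\,db,$$

and $p^y(\Psi_b^2)$ is nonincreasing in $b$. So $B$ vanishes in $L^2(p^y)$ if and only if $p^y(\Psi1_V)=0$ for all $V\in\mathcal P_b$ and all $b>\vartheta$.

Fix such a $V$, and let $\phi$ be the density of $n$. Put $F_V(y)=\int_V\phi(y-Ax)\,p_0(dx)$ and $F=F_S$. Let $P=F_V/F$, so that $P(y)=p^y(V)$. With derivatives taken in $y$,

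$$\nabla\cdot\bigl(AA^\top\nabla\phi(y-Ax)\bigr)=\bigl(\sigma^{-4}|A^\top(Ax-y)|^2-\sigma^{-2}\operatorname{tr}AA^\top\bigr)\phi(y-Ax).$$

Since $F^2\nabla P=F\nabla F_V-F_V\nabla F$, it follows that

$$2F^2\,p^y(\Psi1_V)=\nabla\cdot\bigl(F^2AA^\top\nabla P\bigr). \tag{F.1}$$

If $\{X\in V\}$ is independent of $AX+n$, then $P$ is constant and (F.1) vanishes for every $y$. This proves the second assertion.

Conversely, suppose that (F.1) vanishes on a set of positive measure. It is real-analytic in $y$, so it vanishes identically. Multiply by $P$ and integrate by parts, which the Gaussian decay of $F^2\nabla P$ permits. We get $\int F^2|A^\top\nabla P|^2=0$.

But $\nabla P=\sigma^{-2}A\,\mathrm{Cov}_{p^y}(X,1_V)$ lies in the range of $A$, on which $A^\top$ is injective. So $P$ is constant, which means that $\{X\in V\}$ is independent of $AX+n$. This proves the first assertion. ∎

**Proof of Corollary 3.6.** If $\vartheta>b_*$, apply Lemma D.1(a) with $V=S$ and $b_*<b<b+\epsilon<\vartheta$. Then $a\rho\to\infty$, so $k\to\infty$. Since $c^2/a$ and $|\delta|$ are integrable, the right side of (3.3) tends to $0$ by dominated convergence. The second assertion follows from (3.7) and Proposition 3.5. ∎

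**Proof of Proposition 3.7.** Let $\zeta\ge3$ and choose $\beta=(\zeta+1)/(\zeta-1)$, so that $c\equiv0$. Put $\epsilon=\beta-1=2/(\zeta-1)\le1$. By Appendix B, $H_\beta(\lambda_0)$ is bounded uniformly in $\zeta$.

For $q\ge q_1$ we have $|\delta|\le C$, and (C.5) gives $k\ge\frac\zeta{12}e^{-8R^2/q_1}$ for large $\zeta$. So (3.3) gives $\sqrt{H_\beta}=O(1/\zeta)$ at $q=q_1$.

For $q\le q_1$ we have $|\delta|=2q\beta\epsilon\le4q\epsilon$. Applying (3.3) from $q=q_1$ with $\rho=0$ shows that $\sqrt{H_\beta}=O(1/\zeta)$ uniformly for $q\le q_1$.

It remains to pass from $\nu$ to $\bar\pi$. We have $\log(\nu/\bar\pi)=-\epsilon U+\log\nu(e^{\epsilon U})$. By (B.1) and (B.2),

$$H\le H_\beta+\epsilon(\nu-\mu)(U)+\nu\bigl(e^{\epsilon U}-1-\epsilon U\bigr)\le H_\beta+\epsilon\bigl(H_\beta+N\sqrt{H_\beta}\bigr)+\epsilon^2e^\ell=O(\zeta^{-2}).$$

For the converse, $1+\eta'$ vanishes at $0$ to at most finite order. Theorem 3.4 and Proposition 3.5 then apply with $\vartheta=0$. ∎
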